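\documentclass[journal, 12pt, final, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{mylemma}{Lemma}
\newtheorem{mythm}{Theorem}
\newtheorem{mycor}{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{myexample}{Example}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb E}

\title{The Price of Strategy-Proof Admission Control in Wireless Networks with Multiple Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers a wireless network in which (i) each access point owns up to $m$ divisible resources, (ii) each user has an arbitrary private monotone utility for bundles of resources, which is positive exactly when its service requirement is met, and (iii) the goal is to admit as many users as possible. We determine how much of the optimum a dominant-strategy mechanism must lose in the worst case. For any number of access points, a deterministic non-monetary mechanism admits a fraction $1/(m+1)$ of the optimal number of users. No mechanism that is truthful in expectation guarantees more than $1/m$, even if it may charge the users. For one access point at which no user takes more than $1/B$ of a resource, the optimal fraction is $\Theta(m^{-1/B})$. For multi-hop networks of any size whose routes use at most $m$ resources, a randomized non-monetary mechanism guarantees $\Omega(1/(m\log 2m))$. Finally, if types are independent with known finitely supported distributions and only Bayesian truthfulness is required, a fraction $1-1/e$ of the expected optimum can be admitted in every network.
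\end{abstract}

\section{Introduction}
\label{introduction}
A network that promises quality of service has to decide which users to admit. The decision rests on requirements that only the users know, and a user who likes better service has a reason to exaggerate. Kang, Jaramillo and Ying \cite{kjy} asked how many users a public access point (AP) can admit if it must elicit the truth without charging anybody. Their AP has one resource, and each user bids one number. In a real network, service consumes several resources, such as airtime on different bands, power and backhaul. A user can meet its requirement in several ways, by choosing an AP, a route or a transmission mode, and its preferences among these ways are private too. We ask whether the loss caused by truthfulness is still a constant factor in this setting. It is not, and we find its order of growth.

The case of one resource is well studied. The mechanism of \cite{kjy} admits about half of the optimal number of users with high probability, although it may admit nobody when bids are tied. If the assigned rate is read as a payment, the problem becomes budget-feasible procurement with unit values. There Singer \cite{singer} obtained the fraction $1/2$, and Anari, Goel and Nikzad \cite{agn} obtained $1-1/e$ in large markets. With several resources, the non-monetary guarantees that we know of restrict the users. The sizes of jobs are public in \cite{dg,cgl}, each user takes one indivisible object in \cite{kmrz,bm15}, and false claims can be verified in \cite{fkv}. Factor-$m$ barriers are known for the total utility of users with Leontief preferences \cite{pps}, including one for randomized mechanisms with ex-post sharing incentives \cite{ll}. These concern a different objective, and they disappear when payments are allowed. The characterizations of Gibbard \cite{gib} and Roberts \cite{rob} do not settle our question either. They treat ordinal and deterministic mechanisms, respectively, in which all users share one outcome, whereas an AP can randomize, use cardinal reports and exclude users.

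We make three contributions. Throughout, users may have arbitrary monotone utilities.
\begin{enumerate}[i.]
\item Our main result is an impossibility theorem (Theorem~\ref{impossibility}). With $m$ resources there are instances in which $m$ users fit, but a truthful mechanism admits at most $1+\epsilon$ users in expectation. If each user takes at most $1/B$ of a resource, the loss is still $\Omega(m^{1/B})$. The theorem covers all mechanisms that are truthful in expectation, with or without payments, and makes no assumption of anonymity, efficiency or bounded computation.
\item We match the theorem with non-monetary mechanisms. Equal sharing loses a factor of at most $m+1$ for any number of APs (Theorem~\ref{equal}). For one AP and any $B$, the loss is $O(m^{1/B})$ (Theorem~\ref{small}). For multi-hop networks whose routes use at most $m$ resources, it is $O(m\log 2m)$ whatever the size of the network (Theorem~\ref{mesh}).
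\item We show that the dependence on $m$ vanishes for Bayesian truthfulness under known, independent and finitely supported priors (Theorem~\ref{bayes}).
\end{enumerate}

Section~\ref{model} sets up the model. Section~\ref{analysis} studies equal sharing and states the impossibility theorem. Section~\ref{mechanism} describes the other mechanisms and compares the bounds, and Section~\ref{conclusion} lists what remains open. The proofs are collected in the appendix.

\section{Model}
\label{model}
There are users $\mathcal N=\{1,\dots,n\}$ and a finite set $\mathcal R$ of divisible resources, each with capacity 1. The network has a public family of \emph{service sets} $P\subseteq\mathcal R$, each with at most $m$ resources. In an \emph{access network} the service sets are disjoint, and each of them belongs to one AP. In a \emph{multi-hop network} they are routes and may overlap arbitrarily.

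Let $B\ge1$ be an integer. A \emph{bundle} is a vector $x\in[0,1/B]^{\mathcal R}$ whose support lies in one service set. Thus $B=1$ puts no limit on the share of a user. An allocation $(x_1,\dots,x_n)$ of bundles is \emph{feasible} if $\sum_i x_i\le\mathbf 1$.

The private \emph{type} of user $i$ is a utility function $u_i$ on bundles. It is non-negative, non-decreasing and upper semicontinuous, and $u_i(0)=0$. A bundle is \emph{acceptable} if its utility is positive, and a user is \emph{admitted} if it receives an acceptable bundle. The setting of \cite{kjy} has one AP and $m=B=1$. We write $\OPT(\mathbf u)$ for the largest number of users that a feasible allocation admits.

A \emph{mechanism} $\mathcal A$ maps each reported profile $\mathbf u$ to a distribution over feasible allocations. As in \cite{kjy}, $|\mathcal A(\mathbf u)|$ is the expected number of admitted users.

\begin{mydef}[Ratio]
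A mechanism has \emph{ratio} $\rho$ if $\OPT(\mathbf u)\le\rho\,|\mathcal A(\mathbf u)|$ for every $\mathbf u$.
\end{mydef}

\begin{mydef}[Truthfulness in expectation - TIE]
A mechanism, possibly with payments, is \emph{TIE} if a true report maximizes each user's expected utility minus its expected payment, whatever the other users report.
\end{mydef}

\begin{mydef}[Universal truthfulness - UT]
A mechanism is \emph{UT} if it uses no payments and a true report is a dominant strategy for every outcome of its random choices.
\end{mydef}

UT implies TIE. We prove the lower bound for TIE mechanisms and the worst-case upper bounds with UT mechanisms. The only consequence of TIE that we need is the following standard one; see \cite{wmon}.

\begin{mylemma}[Weak monotonicity]
\label{wm}
Fix a TIE mechanism and the reports of all users but $i$. Let $x$ and $x'$ be the random bundles of user $i$ when it reports $u$ and $u'$. Then
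\[\E[u(x)-u'(x)]\ge\E[u(x')-u'(x')].\]
\end{mylemma}

To see this, add the constraint that type $u$ does not gain by reporting $u'$ to the constraint that type $u'$ does not gain by reporting $u$. The payments cancel.

\section{Analysis of the Problem}
\label{analysis}
We first examine a mechanism that splits all resources of an AP in the same proportions. It takes no advantage of the fact that different users need different resources. We then show that no truthful mechanism has a substantially better ratio.

\subsection{The Equal-Share Mechanism $\mathcal A_{\rm eq}$}
Consider an access network with $B=1$. For $k\in\{1,\dots,n\}$, the \emph{contract} $(i,P,k)$ gives user $i$ a share $1/k$ of every resource of AP $P$.
\begin{enumerate}[Step i.]
\item Each user ranks its acceptable contracts by utility, with ties broken in a fixed order.
\item Given a set of its contracts, AP $P$ finds for each user $i$ in the set the largest $k_i$ such that $(i,P,k_i)$ is present. It sorts these users by decreasing $k_i$, with ties broken by index. It chooses $(i,P,k_i)$ if the position of $i$ is at most $k_i$, and rejects all other contracts.
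\item Run deferred acceptance. In each round every user offers its best contract that has not been rejected, if any, and each AP applies step ii to all offers it has received so far. Stop when there is no new rejection.
\end{enumerate}

\begin{myexample}
Take one resource and the requirements $(0.5,0.4,0.3,0.4)$ from \cite{kjy}, with utilities that increase strictly above the requirement. Users 1, 2 and 4 go down to $k=2$, and user 3 goes down to $k=3$. The final order is $3,1,2,4$, so user 3 receives $1/3$ and user 1 receives $1/2$.
\end{myexample}

\begin{mythm}[Equal sharing]
\label{equal}
In every access network with $B=1$, the mechanism $\mathcal A_{\rm eq}$ is deterministic, feasible and UT, and has ratio $m+1$.
\end{mythm}

Appendix~\ref{pfequal} contains the proof. Truthfulness comes from the theory of matching with contracts \cite{hm,as}; stable matching was used for a related purpose in \cite{cgl}. The ratio holds because an AP with $\ell$ users turns away only users who need more than $1/(\ell+1)$ of some resource. The mechanism breaks ties by index, so the impossibility result of \cite{kjy} for anonymous mechanisms does not apply to it.

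\subsection{Impossibility for All Truthful Mechanisms}
Any $B$ users who have acceptable bundles can be admitted together, by giving each its best bundle. The next theorem says that a truthful mechanism may be unable to do more, even though everybody fits.

\begin{mythm}[Impossibility]
\label{impossibility}
Let $n>B\ge1$ and $\epsilon>0$, and consider one AP with $\binom nB$ resources. There is a finitely supported distribution over profiles $\mathbf u$ of $n$ users such that $\OPT(\mathbf u)=n$ always, and every TIE mechanism $\mathcal A$, with or without payments, satisfies
\[\E\,|\mathcal A(\mathbf u)|\le B+\epsilon .\]
\end{mythm}

Appendix~\ref{pfimp} contains the proof, which we outline here. There is a long list of \emph{configurations}, and each user has one transmission mode for each of them. All users fit if they use the same configuration, but no $B+1$ users fit with pairwise different ones.

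\begin{myexample}
For $n=2$ and $B=1$, the modes of configuration $h$ are $(1-2^{-h},2^{-h})$ and $(2^{-h},1-2^{-h})$. Two modes with the same $h$ fill both resources exactly, and two modes with different $h$ overload one of them.
\end{myexample}

We group the configurations into classes according to the set of users who accept them. Within a class each user has favorites, and no two users share a favorite. Each class has a random \emph{height}. Seen from the other users, the favorites of user $i$ at height $r$ contain a copy of the whole class at height $r-1$. Weak monotonicity then forces the mechanism to serve $i$ in a favorite at height $r$ almost as often as it serves $i$ anywhere in the class at height $r-1$. Averaging over $r$, almost every admitted user is served in a favorite, and this is possible for only $B$ users at a time.

For this argument, the reports of the other users must not reveal the height. We achieve this by hiding each class inside the much larger classes that have one user fewer. The resulting instances are large: the number of modes is doubly exponential in $n$, and their utilities differ by very large factors.

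\begin{mycor}
\label{lower}
For one AP with $m$ resources, a TIE mechanism that has ratio $\rho$ for every number of users must have $\rho\ge m^{1/B}/(2e)$. If $B=1$, it must have $\rho\ge m$.
\end{mycor}

The proof is at the end of Appendix~\ref{pfimp}. The bound is not confined to small populations. Give each of $k$ APs its own group of $n$ users, drawn independently as in Theorem~\ref{impossibility}, and apply the theorem to each group with the other reports fixed. Then $kn$ users fit, and at most $k(B+\epsilon)$ are admitted in expectation.

\section{Our Proposed Mechanisms}
\label{mechanism}
Equal sharing does not benefit from small bundles, and it does not apply to overlapping routes. We give a mechanism for each of these cases. Both use random sampling \cite{ghksw}: some users are never admitted, and their reports determine the menus offered to the others.

To \emph{offer a menu} means to give the user a best bundle in the menu according to its report, or the zero bundle if none is acceptable. Ties are broken by a fixed rule. Our menus are compact, so a best bundle exists. For fixed random choices, a user's menu will depend only on the reports of the sampled users and of the users visited earlier. Both mechanisms are therefore UT.

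\subsection{Small Bundles}
Consider one AP with $m$ resources. For a load vector $L$, let
\[\Phi(L)=\sum_{j\in\mathcal R}e^{\eta L_j},\qquad \eta=B+\ln m .\]
The mechanism $\mathcal A_{\rm pot}$ limits how much one user may raise this potential.
\begin{enumerate}[Step i.]
\item Sample each user independently with probability $1/2$. Let $\hat k$ be the optimum for the sampled users alone, and set the quota $q=\lfloor\hat k/(8e\,m^{1/B})\rfloor$.
\item Visit the other users in uniformly random order. If $q=0$, offer them all bundles, and stop at the first admission.
\item If $q\ge1$, offer each of them the menu $\{x:\Phi(L+x)\le e^{B/q}\Phi(L)\}$, where $L$ is the current load. Stop after $q$ admissions.
\end{enumerate}

\begin{mythm}[Small bundles]
\label{small}
For one AP and every $B\ge1$, the mechanism $\mathcal A_{\rm pot}$ is feasible and UT, and has ratio $700\,m^{1/B}$.
\end{mythm}

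Appendix~\ref{pfsmall} contains the proof. Exponential potentials are a standard device in auctions and online packing \cite{bgn,ad}. Here the point is that, whatever bundles earlier users have taken, the menu still contains most bundles of an optimal allocation.

\subsection{Multi-Hop Networks}
In a large network each resource needs its own price, and the prices have to be learned. Define the \emph{interference} of two vectors by
\[I(x,y)=\sum_{j:\,x_j>0,\ y_j>0}(x_j+y_j).\]
For $S\subseteq\mathcal N$, fix an optimal allocation $x^S$ for the users of $S$ that depends only on their reports and gives the zero bundle to everybody it does not admit. The mechanism $\mathcal A_{\rm pil}$ has three steps.
\begin{enumerate}[Step i.]
\item Independently make each user a \emph{reference} with probability $1/2$, a \emph{pilot} with probability $1/4$, or a \emph{candidate} with probability $1/4$.
\item For each pilot $k$, draw a fresh set $S_k$ that contains each reference independently with probability $1/2$. Let $y_k=x_k^{S_k\cup\{k\}}$.
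\item Visit the candidates in order of index. At current load $L$, offer the menu
\[\Big\{x:\ L+x\le\mathbf 1,\ \sum_{k\text{ pilot}}I(x,y_k)\le32m\Big\}.\]
\end{enumerate}
The menu is closed because $I(\cdot,y)$ is lower semicontinuous.

\begin{mythm}[Multi-hop networks]
\label{mesh}
In every multi-hop network, the mechanism $\mathcal A_{\rm pil}$ is feasible and UT, and has ratio $O(m\log 2m)$. The implied constant is absolute.
\end{mythm}

Appendix~\ref{pfmesh} contains the proof. Taking a user's bundle from an optimum for a random subset is an idea of \cite{krtv}, and comparing sampled and unsampled users by deferring their coin flips is an idea of \cite{kp}. We add the use of a separate set $S_k$ for each user. From two such sets one cannot tell which members are the two added users, and this keeps the interference of their bundles small.

\subsection{Performance Analysis}
\subsubsection{Worst Case Analysis}
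Table~\ref{tb} combines the preceding results. For a single AP, a constant ratio is possible if and only if $B=\Omega(\log m)$. In the first two rows, allowing payments and weakening UT to TIE improve the optimal ratio by at most an additive 1 and a constant factor, respectively.

\begin{table}[h!]
\centering
\begin{tabular}{lccc}
Network & Lower bound (TIE) & Upper bound (UT) & Mechanism\\
\hline
Any number of APs, $B=1$ & $m$ & $m+1$ & $\mathcal A_{\rm eq}$\\
One AP, any $B$ & $m^{1/B}/(2e)$ & $700\,m^{1/B}$ & $\mathcal A_{\rm pot}$\\
Multi-hop, $B=1$ & $m$ & $O(m\log 2m)$ & $\mathcal A_{\rm pil}$
\end{tabular}
\caption{Bounds on the Optimal Ratio}
\label{tb}
\end{table}

\subsubsection{Bayesian Analysis}
Suppose that the types are drawn independently from known distributions with finite supports, and that reports must lie in these supports. A mechanism is \emph{Bayesian incentive compatible} (BIC) if a true report maximizes each user's utility in expectation over the true types of the others.

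\begin{mythm}[Independent types]
\label{bayes}
Under these assumptions, every network has a non-monetary BIC mechanism $\mathcal A$ that always outputs a feasible allocation and satisfies
\[\E\,|\mathcal A(\mathbf u)|\ge(1-1/e)\,\E\,\OPT(\mathbf u).\]
\end{mythm}

Appendix~\ref{pfbayes} contains the proof. It repairs the incentives of one user at a time without changing what the others see, in the spirit of the monetary reductions of \cite{hl,bh}. In place of payments, it runs the eating algorithm of Bogomolnaia and Moulin \cite{bm01} among the \emph{types} of that user. The constant is the one they found for the size of the resulting assignment \cite{bm15}.

\section{Conclusion}
\label{conclusion}
With $m$ resources per AP and arbitrary monotone utilities, the optimal ratio of strategy-proof admission control lies between $m$ and $m+1$. Equal sharing is thus almost optimal, even against randomized mechanisms with payments. At a single AP, limiting each share to $1/B$ lowers the optimal ratio to $\Theta(m^{1/B})$. With known independent priors, Bayesian truthfulness costs only a constant factor.

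We have not closed the additive gap of 1 for access networks or the logarithmic gap for multi-hop networks. We make no claim about the running time of the mechanisms in Section~\ref{mechanism}. It would also be useful to know the optimal ratio when each user has only a few modes, since our lower bound uses very many.

\section{Appendix}

\subsection{Proof of Theorem~\ref{equal}}
\label{pfequal}
\begin{IEEEproof}
We use the following result of Hatfield and Milgrom \cite{hm}, in the form for choice functions given in \cite{as}. Suppose that each user strictly ranks finitely many contracts and signs at most one. Suppose also that each AP chooses at most one contract per user and satisfies two conditions.
\begin{itemize}
\item Substitutes: a contract rejected from a set is rejected from every larger set.
\item Aggregate demand: the number of chosen contracts does not decrease when the set grows.
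\end{itemize}
Then reporting the true ranking is a dominant strategy in user-proposing deferred acceptance, and the outcome is stable. In particular, every AP chooses all its final contracts from the set of these contracts, and it would reject any additional contract that is acceptable to an unmatched user. (The two conditions imply the irrelevance of rejected contracts required in \cite{as}.)

Consider the rule in step ii. Suppose $(i,P,k)$ is rejected, and enlarge the set. If the larger set contains $(i,P,k')$ with $k'>k$, the contract is still rejected. Otherwise $k_i=k$ in both sets, and the position of $i$ has not improved, so it is again rejected. This proves the first condition.

The chosen users form a prefix of the sorted order. Its length is the largest $\ell$ such that at least $\ell$ users have $k_i\ge\ell$. This number cannot decrease when the set grows, which proves the second condition. Each of the $\ell$ users receives a share of at most $1/\ell$, so the outcome is feasible. A false utility function can only induce a false ranking, so the mechanism is UT.

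Let AP $P$ admit $\ell_P$ users, and let $i$ be a user who is not admitted. Then $\ell_P+1\le n$. If $(i,P,\ell_P+1)$ were added to the contracts of $P$, user $i$ would have position at most $\ell_P+1$ and the contract would be chosen. By stability it is not acceptable to $i$. By monotonicity, every acceptable bundle of $i$ at $P$ has an entry greater than $1/(\ell_P+1)$. A feasible allocation has at most $\ell_P$ such entries on each resource of $P$. Hence it admits at most $m\sum_P\ell_P$ users whom $\mathcal A_{\rm eq}$ does not admit, and $\OPT\le(m+1)\sum_P\ell_P$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{impossibility} and Corollary~\ref{lower}}
\label{pfimp}
\begin{IEEEproof}[Proof of Theorem~\ref{impossibility}]
Fix an integer $R\ge2$, and set
\[\Lambda=nR+1,\qquad G=R\Lambda^n,\qquad H=2G^{\Lambda}(\Lambda+1)^n .\]

\emph{i. The modes.}
Index the resources by the $B$-element sets $Q\subseteq\mathcal N$. For each configuration $h\in\{1,\dots,H\}$, let $\gamma_h=n^{-h}$ and define the mode $b_i^h$ of user $i$ by
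\[b_i^h(Q)=\begin{cases}\big(1-(n-B)\gamma_h\big)/B&\text{if }i\in Q,\\ \gamma_h&\text{if }i\notin Q.\end{cases}\]
All entries lie in $(0,1/B]$, and $\sum_i b_i^h=\mathbf 1$ for every $h$.

No feasible allocation satisfies $x_i\ge b_i^{h_i}$ for $B+1$ users with pairwise different $h_i$. Indeed, let $h$ be the smallest of these indices, and let $Q$ be the set of the other $B$ users. They have $\gamma_{h_i}\le\gamma_h/n$, so the load on resource $Q$ would be at least
\begin{equation}
\label{conflict}
\gamma_h+1-(n-B)\gamma_h/n>1 .
\end{equation}

\emph{ii. The distribution.}
A \emph{labeling} $c$ gives each configuration $h$ a \emph{pattern} $c(h)\in\{0,\dots,\Lambda\}^n$. The \emph{class} of $h$ is the set $\{i:c_i(h)>0\}$. The labeling defines the types
\begin{equation}
\label{types}
u_i(x)=\max\big\{R^{c_i(h)}:\ c_i(h)>0,\ x\ge b_i^h\big\},
\end{equation}
where the maximum of the empty set is 0. These are valid types, and $u_i$ depends only on the $i$th entries of the patterns.

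For nonempty $T\subseteq\mathcal N$, let $\mathcal C(T,r)$ be the set of patterns that have support $T$, have all entries at most $r$, and have at most one entry equal to $r$. Draw a labeling in three stages.
\begin{enumerate}[(a)]
\item Independently for each nonempty $T$, draw a height $r_T$ uniformly from the $R$ integers
\[J_T=\{(n-|T|)R+2,\ \dots,\ (n-|T|+1)R+1\}.\]
Thus $2\le r_T\le\Lambda$, and a smaller class always has a greater height.
\item Independently for each $T$ and each $\pi\in\mathcal C(T,r_T)$, draw a count $k_\pi$ uniformly from $\{G^{r_T}+1,\dots,2G^{r_T}\}$. The counts sum to at most $H$.
\item Choose $c$ uniformly among the labelings in which each such $\pi$ occurs $k_\pi$ times and all remaining configurations have the zero pattern.
\end{enumerate}
The pattern $(1,\dots,1)$ always occurs. All users accept their modes in such a configuration, so $\OPT=n$.

\emph{iii. Favorites.}
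For $i\in T$ we define two sets of bundles, which depend on the labeling and the heights. The set $F_{i,T}$ consists of the bundles $x$ for which $u_i(x)>0$ and the maximum in (\ref{types}) is attained at a configuration of class $T$. The set $E_{i,T}$ consists of the bundles $x$ such that
\begin{itemize}
\item $x\ge b_i^h$ for some $h$ of class $T$ with $c_i(h)=r_T$, and
\item there is no $h$ outside class $T$ with $x\ge b_i^h$ and $c_i(h)\ge r_T$.
\end{itemize}
An admitted user $i$ has $x_i\in F_{i,T}$ for some $T$.

For a fixed $i$ the sets $E_{i,T}$ are disjoint. Indeed, if $T\ne T'$ and $r_T\le r_{T'}$, the first condition for $T'$ contradicts the second condition for $T$. Moreover, two different users cannot satisfy the first condition with the same $h$, because at most one entry of $c(h)$ equals the height of its class. By (\ref{conflict}), every feasible allocation therefore satisfies
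\begin{equation}
\label{atmostB}
\sum_{T}\sum_{i\in T}\mathbf 1\{x_i\in E_{i,T}\}\le B .
\end{equation}

\emph{iv. Lowering one height.}
Fix $T$, a user $i\in T$, and all heights other than $r_T$. Let $\mathcal D_r$ be the law of the labeling given $r_T=r$, and suppose that $r$ and $r-1$ both lie in $J_T$. From $c\sim\mathcal D_r$ we build a labeling $c'$ by changing only $i$th entries.

For each $\pi\in\mathcal C(T,r-1)$, draw a fresh count $k'_\pi$ uniformly from $\{G^{r-1}+1,\dots,2G^{r-1}\}$. Let $\pi^+$ be $\pi$ with its $i$th entry replaced by $r$. Then $\pi^+\in\mathcal C(T,r)$, so it occurs more than $G^r$ times in $c$. At most $\Lambda$ patterns $\pi$ have the same $\pi^+$, and $2\Lambda G^{r-1}\le G^r$. We can therefore choose, uniformly at random, disjoint sets of configurations, one for each $\pi$, consisting of $k'_\pi$ configurations with pattern $\pi^+$. In $c'$ these receive the pattern $\pi$. Every other configuration of class $T$ has its $i$th entry set to 0. Nothing else changes.

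We claim that the law of $c'$ is within total variation distance $2/R$ of $\mathcal D_{r-1}$. The construction commutes with permutations of the configurations, so it is enough to compare the counts. The counts of class $T$ in $c'$ are the $k'_\pi$, as in $\mathcal D_{r-1}$. The only other counts that change are those of class $T^-=T\setminus\{i\}$. If $T^-$ is empty, the law of $c'$ is exactly $\mathcal D_{r-1}$.

Otherwise, the configurations that move to class $T^-$ have entries at most $r<r_{T^-}$, so their patterns lie in $\mathcal C(T^-,r_{T^-})$. There are at most $2G^r\Lambda^n$ of them. Condition on the old and new counts of class $T$, which determine how many move to each pattern. The original counts of class $T^-$ are still independent, and each is uniform on at least $G^{r+1}$ consecutive integers. Shifting one of them by $\Delta$ changes its law by at most $\Delta/G^{r+1}$ in total variation. The sum of these changes is at most $2\Lambda^n/G=2/R$, which proves the claim.

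\emph{v. Incentives.}
Fix a realization of $(c,c')$. The users other than $i$ have the same types under both labelings. Let $u$ and $u'$ be the two types of $i$. Let $E$ be the set $E_{i,T}$ for $c$, and let $F'$ be the set $F_{i,T}$ for $c'$. Every bundle $x$ satisfies
\begin{equation}
\label{diff}
\big|\,u(x)-u'(x)-R^r\,\mathbf 1\{x\in E\}\,\big|\le R^{r-1}.
\end{equation}
To check this, note that only configurations of class $T$ in $c$ change their value, and that these are worth at most $R^r$ to $u$ and at most $R^{r-1}$ to $u'$. There are three cases.
\begin{itemize}
\item If $x\ge b_i^h$ for some $h$ outside class $T$ with $c_i(h)\ge r$, then $u(x)=u'(x)$ and $x\notin E$.
\item If $x\in E$, then $u(x)=R^r$ and $0\le u'(x)\le R^{r-1}$.
\item In the remaining case, both $u(x)$ and $u'(x)$ lie in $[0,R^{r-1}]$.
\end{itemize}

We also have $F'\subseteq E$. If $x\in F'$, then $x\ge b_i^h$ for some $h$ of class $T$ in $c'$, and this $h$ has class $T$ and $c_i(h)=r$ in $c$. In addition $u'(x)\le R^{r-1}$, which excludes the first case above.

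Let $x$ and $x'$ be the random bundles that the mechanism gives to $i$ at the profiles of $c$ and $c'$. Lemma~\ref{wm} and (\ref{diff}) give
\begin{equation}
\label{step}
\Pr(x\in E)\ge\Pr(x'\in E)-\frac2R\ge\Pr(x'\in F')-\frac2R .
\end{equation}

\emph{vi. Averaging.}
Let $\alpha(r)$ and $\beta(r)$ be the probabilities that $x_i\in E_{i,T}$ and $x_i\in F_{i,T}$, respectively, when the labeling is drawn from $\mathcal D_r$ and the mechanism is run. Taking expectations in (\ref{step}) and using part iv, we obtain
\[\beta(r-1)\le\alpha(r)+\frac4R .\]
This bounds $\beta$ at every point of $J_T$ except the largest, where we use $\beta\le1$. Averaging over $r_T$ and then over the other heights gives
\[\Pr(x_i\in F_{i,T})\le\Pr(x_i\in E_{i,T})+\frac5R .\]
Sum over the $n2^{n-1}$ pairs $(i,T)$ and apply (\ref{atmostB}). The result is
\[\E\,|\mathcal A(\mathbf u)|\le B+\frac{5n2^{n-1}}R,\]
which is at most $B+\epsilon$ for large $R$.
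\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{lower}]
Let $n\ge B$ be the largest integer with $\binom nB\le m$. We have $\rho\ge n/B$. This is trivial if $n=B$. Otherwise it follows from Theorem~\ref{impossibility} as $\epsilon\to0$, with the users ignoring any extra resources. For $B=1$ we have $n=m$. In general $m<\binom{n+1}B\le(2en/B)^B$, so $n/B\ge m^{1/B}/(2e)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{small}}
\label{pfsmall}
\begin{IEEEproof}
If $q=0$, the outcome is clearly feasible. If $q\ge1$, the final load satisfies $\Phi(L)\le e^B\Phi(0)=e^\eta$, so $L\le\mathbf 1$.

Fix an optimal allocation $x^*$ that admits a set $O$ of $k\ge1$ users, and write $\mu=e\,m^{1/B}=e^{\eta/B}$. If $k<8$, then $q=0$. With probability at least $1/2$ some user of $O$ is not sampled, and then one user is admitted. The claimed ratio holds in this case.

Let $k\ge8$. By Chebyshev's inequality, with probability at least $1/2$ at least $k/4$ users of $O$ are sampled and at least $k/4$ are not. Fix such a sample, so that $k/4\le\hat k\le k$. If $q=0$, one user is admitted and $1\ge k/(32\mu)$. From now on suppose that $q\ge1$. Then
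\[\frac k{64\mu}\le q\le\frac k{8\mu}.\]

By convexity, $e^{\eta s}-1\le B\mu s$ for $0\le s\le1/B$. Since $x^*$ is feasible, every load $L$ satisfies
\[\sum_{i\in O}\big(\Phi(L+x_i^*)-\Phi(L)\big)\le B\mu\,\Phi(L).\]
A bundle outside the menu raises $\Phi$ by more than $(B/q)\Phi(L)$. So at any load, at most $q\mu\le k/8$ users $i\in O$ have $x_i^*$ outside the menu.

Consider the $s$th unsampled user of $O$ in the random order, where $s\le\lceil k/16\rceil$. Condition on the part of the order that precedes this user. The load is then fixed, and the user is uniform among at least $3k/16$ remaining members of $O$. Unless the quota has been reached, it is admitted with probability at least $1/3$.

Let $A$ be the final number of admissions. Summing over $s$ gives $\E A\ge(k/48)\Pr(A<q)$. Also $\E A\ge q\Pr(A=q)$. Hence
\[\E A\ge\frac12\min\Big\{q,\frac k{48}\Big\}\ge\frac k{128\mu}.\]
Taking the probability of a good sample into account, the ratio is at most $256\mu<700\,m^{1/B}$.
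\end{IEEEproof}

\subsection{Proof of Theorem~\ref{mesh}}
\label{pfmesh}
\begin{IEEEproof}
Feasibility is built into the menus. For the analysis, define $S_i$ and $y_i=x_i^{S_i\cup\{i\}}$ for each candidate $i$ exactly as for the pilots. Call a candidate \emph{active} if $y_i\ne0$. In that case $y_i$ is acceptable to it.

\emph{i. There are many active candidates.}
Draw sets $(S,S')$ as follows. Independently, each user lies in both sets, in $S$ only, or in $S'$ only, with probability $1/8$ each, and otherwise lies in neither. Each of the two sets contains each user with probability $1/4$. Let $\omega$ be the expected number of users admitted by $x^S$. Restricting an optimal allocation to $S$ shows that $\omega\ge\OPT/4$.

Given that $i$ is a candidate, $S_i\cup\{i\}$ has the law of $S$ conditioned on $i\in S$. Both conditioning events have probability $1/4$. So the expected number of active candidates is $\omega$.

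\emph{ii. Most of them have low interference.}
For $i\ne k$, condition on $i$ being a candidate and $k$ being a pilot, which has probability $1/16$. Then $(S_i\cup\{i\},S_k\cup\{k\})$ has the law of $(S,S')$ conditioned on $i\in S\setminus S'$ and $k\in S'\setminus S$, which has probability $1/64$. Therefore
\[\E\sum_{i\text{ candidate}}\ \sum_{k\text{ pilot}}I(y_i,y_k)=4\,\E\sum_{i\in S\setminus S'}\ \sum_{k\in S'\setminus S}I(x_i^S,x_k^{S'})\le8m\omega .\]
For the inequality, split $I$ into its two summands. Each nonzero bundle of one allocation touches at most $m$ resources, and the other allocation puts a load of at most 1 on each of them. By Markov's inequality, the expected number of candidates with $\sum_kI(y_i,y_k)>32m$ is at most $\omega/4$.

\emph{iii. The pilots predict the candidates.}
For resource $j$, let $w_j$ be the number of candidates with $y_{ij}>0$, and let $W_j$ be the sum of their entries $y_{ij}$. Define $z_j$ and $Z_j$ in the same way for the pilots. Put $\kappa=1+\log_{3/2}(8m)$ and
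\[D=\sum_j\big[(w_j-2z_j-\kappa)^++(W_j-2Z_j-\kappa)^+\big].\]

Condition on the set of references and on all the $y_i$. Each remaining user is still a candidate or a pilot according to an independent fair coin. For fixed weights $a_i\in[0,1]$, let $V$ and $V'$ be the total weights of the candidates and of the pilots. With $\theta=3/2$ we have $(\theta^a+\theta^{-2a})/2\le1$ for $a\in[0,1]$, by convexity and the values at the endpoints. Markov's inequality applied to $\theta^{V-2V'}$ gives
\[\Pr(V-2V'>\kappa\mid i\text{ is a candidate})\le\theta^{1-\kappa}=\frac1{8m}.\]
Hence
\[\E(V-2V'-\kappa)^+\le\E\big[V\,\mathbf 1\{V-2V'>\kappa\}\big]\le\frac{\E V}{8m}.\]
Apply this to both terms of $D$ for every $j$. Since $\E\sum_j(w_j+W_j)\le2m\omega$, we get $\E D\le\omega/4$.

\emph{iv. Each admission blocks few candidates.}
Let the mechanism admit $A$ users, with bundles $x_i$ and final load $L$. Let $J=\{j:L_j>0\}$, so that $\sum_jL_j\le|J|\le mA$. Call an active candidate \emph{blocked} if $\sum_kI(y_i,y_k)\le32m$ but it is not admitted. Then $y_i$ was not in its menu, so $y_{ij}+L_j>1$ for some $j$. Both terms are at most 1, so both are positive, and $I(y_i,L)>1$. The number of blocked candidates is therefore at most
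\[\sum_{j\in J}(w_jL_j+W_j)\le2\sum_{j\in J}(z_jL_j+Z_j)+2\kappa mA+D .\]
By the definition of the menus,
\[\sum_{j\in J}(z_jL_j+Z_j)\le\sum_{i\text{ admitted}}\ \sum_{k\text{ pilot}}I(x_i,y_k)\le32mA .\]

Every active candidate is admitted, is blocked, or has interference above $32m$. Combining the four parts,
\[\omega\le(1+64m+2\kappa m)\,\E A+\frac\omega4+\frac\omega4 .\]
Thus $\OPT\le8(1+64m+2\kappa m)\,\E A$, which is the claimed ratio.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{bayes}}
\label{pfbayes}
\begin{IEEEproof}
Let $f_i$ be the distribution of $u_i$, and let $\mathcal A_0$ choose an optimal allocation at each profile. It uses finitely many bundles. For $i=1,\dots,n$ we construct $\mathcal A_i$ from $\mathcal A_{i-1}$, separately for each $\mathbf u_{-i}$.

Let $\nu$ be the law of the allocation $\mathcal A_{i-1}(u_i,\mathbf u_{-i})$ when $u_i\sim f_i$, and let $\nu_i$ be the law of its $i$th bundle. Start with a stock $\nu_i(x)$ of each bundle $x$. During the time interval $[0,1]$, each type $s$ consumes at rate $f_i(s)$ its best acceptable bundle that is still in stock, with ties broken in a fixed order. It is idle if there is none.

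Let $g(s,x)$ be the total amount of $x$ consumed by $s$. The marginals of $g$ are at most $f_i$ and $\nu_i$, so there is a $g'\ge0$ such that $g+g'$ has exactly these marginals. On the report $s$, the mechanism $\mathcal A_i$ picks $x$ with probability $(g+g')(s,x)/f_i(s)$. It draws an allocation from $\nu$ conditioned on $x_i=x$. Then, with probability $g'(s,x)/(g+g')(s,x)$, it replaces $x_i$ by the zero bundle. The result is feasible, and the step has three properties.

First, after averaging over $s\sim f_i$, the law of the other users' bundles given $\mathbf u_{-i}$ is unchanged. So for every $k\ne i$ the joint law of $(u_k,x_k)$ is the same under $\mathcal A_i$ and $\mathcal A_{i-1}$. As the types are independent, this joint law determines both the admission probability of $k$ and its BIC constraints.

Second, the bundle of user $i$ is distributed as the best acceptable bundle of its reported type in the stock at a uniformly random time, or zero if there is none. The stock does not depend on the report. So user $i$ cannot gain by lying in $\mathcal A_i$.

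Third, let $p$ be the probability that $\mathcal A_{i-1}$ admits $i$ given $\mathbf u_{-i}$, and let $a(\tau)$ be the total amount consumed by time $\tau$. The types that are idle at time $\tau$ accept only bundles that are out of stock, and these have $\nu_i$-mass at most $a(\tau)$. So idle types contribute at most $a(\tau)$ to $p$, and the other types have mass at least $p-a(\tau)$. Hence $a'(\tau)\ge p-a(\tau)$ at all but finitely many times, and $a(1)\ge(1-1/e)p$. The quantity $a(1)$ is the probability that $\mathcal A_i$ admits $i$ given $\mathbf u_{-i}$.

By the first property, only step $i$ affects the incentives and the admission probability of user $i$. Therefore $\mathcal A_n$ is BIC, and it admits each user with at least $1-1/e$ times the probability that $\mathcal A_0$ does.
\end{IEEEproof}

\end{document}
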